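# Coarse-grained Independent Causal Mechanisms Are Identifiable Exactly When Their Content Is Minimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A common model of high-dimensional data gives each class its own generating mechanism and passes the result through a transforming mechanism that the classes share. We ask when the class-specific latent variables (content) can be separated from the shared ones (style) without labels, pairs or interventions. Known answers are sufficient conditions. We give a necessary and sufficient one. With smooth generating mechanisms and analytic transforming mechanisms, a model is identifiable if and only if no part of the data can be explained with fewer content variables. Such minimal explanations always exist on a dense open set. It follows that every population of smooth classes, however it was generated, has a canonical split into content and style, and every mechanism that transfers to a new class respects it. The main tool is a join theorem: transforming mechanisms that explain the same class can be combined into one that performs all their transformations. We bound the input dimension of the combined mechanism with the optimal exponent, and we show that the theorem fails for mechanisms that are only smooth.

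**Keywords:** Causal mechanisms, content and style, disentanglement, identifiability, Lie brackets

## 1. Introduction

According to the principle of independent causal mechanisms (ICM), data are produced by modules that carry no information about one another (Peters et al., 2017). We study the two-stage systems of Parascandolo et al. (2018) and Wang et al. (2022). A generating mechanism, specific to a class, produces an object such as a handwritten digit. A transforming mechanism, common to the classes, then rotates, thickens or recolors it. We call the latent input of the first stage *content* and that of the second *style*. A predictor that reads only class and content is unaffected by shifts in style, so one would like to recover content from unlabeled data.

Parascandolo et al. learn the transformations from a reference set of untransformed examples. Wang et al. drop the reference set and use a degenerate mixture prior with an invertible generator. They aim at *coarse-grained* identifiability: classes may be relabeled, each block of latent variables may be reparametrized, and content may leak into style, but style may not leak into content. Their assumptions do not secure the last requirement (Section 2.1). Other results rely on extra data or on special structure in the prior or the decoder (Section 3.4).

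This leaves a basic question open. Is the split into content and style determined by the data and the ICM principle at all?

The natural way to use the principle is to require a transforming mechanism to be *reusable*. It is fixed before the class is seen, and it learns about the class only through the finitely many numbers it receives as input. One then assigns as much variation as possible to reusable mechanisms. The danger is that two learners could find different mechanisms, neither of which can be enlarged, and so disagree about the content. We prove that this never happens. Our contributions are the following.

- We prove that transforming mechanisms which explain the same class have a common extension (Theorem 4).
- We deduce that a model is identifiable exactly when its content dimension is minimal (Theorem 5), and that every population of classes has a canonical content (Theorem 6). These theorems make no genericity, sparsity or variability assumption.
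- We obtain the three ambiguities proposed by Wang et al. (Corollary 8), and we identify sequential compositions of scalar mechanisms up to signs (Corollary 10).
- We show that our dimension bound has the optimal exponent and that analyticity cannot be weakened to smoothness (Propositions 11 and 12).

## 2. The Generative Model with Reusable Mechanisms

This section recalls the model and then formalizes reusability. Throughout, smooth means $C^\infty$ and analytic means real analytic.

### 2.1. Generative Model

**Assumed Data Generating Process** An observation in $\mathbb R^D$ is

$$x=g(i,z,t)=M(G_i(z),t). \tag{1}$$

Here $i\in\{1,\dots,K_G\}$ is an unobserved class index, $z\in\mathbb R^{k_i}$ is the content and $t\in\mathbb R^m$ is the style, with $m\ge1$. The generating mechanism $G_i$ outputs a *code* $s\in\mathbb R^d$, on which the transforming mechanism $M$ acts. Under the degenerate mixture prior of Wang et al., $z$ and $t$ are independent standard Gaussians and the content variables of the other classes are zero.

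Following that paper, we include the index $i$ in the latent vector and assume that every generator under comparison is a diffeomorphism onto the same data space. The classes are then the connected components of the data space, so finding them needs no labels.

**Running Example** Take $M((a,b),t)=a+tb$ with $a,b\in\mathbb R^3$, and let $z$ be scalar. The classes are ruled surfaces, and the content says which line a point is on. On the saddle $x_3=x_1x_2$, either $x_1$ or $x_2$ can serve as content. But a surface ruled in two ways is a piece of a quadric or a plane. It is described by finitely many numbers, so a larger mechanism explains it with no content at all. We will show that every failure of identifiability comes with a similar reduction of content.

**Previous Results and their Limitations** The prior and invertibility do not suffice. On one class, map $(z_1,t_1)$ to the unit square by applying the Gaussian distribution function to each coordinate. Take a closed disc inside $(1/2,1)^2$. Rotate each concentric circle by an angle that depends smoothly on the radius and vanishes near the center and the boundary. Then map back.

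The resulting diffeomorphism $h$ preserves the prior. It is the identity near $z=0$ and on the other classes. Hence $g\circ h$ is invertible and fits the data exactly, yet its content depends on $t$. This is the usual measure-preserving construction (Hyvärinen and Pajunen, 1999; Locatello et al., 2019). It shows that the three ambiguities listed after Theorem 4 of Wang et al. are not exhaustive under their assumptions.

### 2.2. Libraries of Mechanisms

**Definition 1** *A transforming mechanism is an analytic map from an open subset of $\mathbb R^d\times\mathbb R^m$ to $\mathbb R^D$. A library $\mathcal L$ is a countable set of such maps, of any dimensions.*

*Let $\mathcal F$ be the smallest set of functions on open subsets of Euclidean spaces that contains the components of these maps, the polynomials over $\mathbb Q$ and $u\mapsto1/u$, and is closed under:*

1. *composition and partial differentiation;*
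2. *taking components of the inverse of a map with components in $\mathcal F$, on any rational open box where that map is a diffeomorphism onto its image;*
3. *taking components of the maximal flow $(\tau,s)\mapsto e^{\tau\Phi}(s)$ of a vector field $\Phi$ with components in $\mathcal F$.*

*The completion $\overline{\mathcal L}$ consists of all mechanisms with components in $\mathcal F$. We call $\mathcal L$ complete if $\overline{\mathcal L}=\mathcal L$.*

The set $\mathcal F$ is countable and its members are analytic, so $\overline{\mathcal L}$ is a complete library.

Two examples matter most. First, any analytic mechanism that was learned from other classes and then frozen forms a library. Second, all finite neural networks with given analytic activations form a single library, because their weights can be appended to the code. Those weights may even be trained on the class being explained. What the definition excludes is a mechanism tailored to the class through infinitely many parameters.

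## 3. Identifiability Analysis

A *class* is now any smooth embedded $n$-dimensional submanifold $\mathcal X\subset\mathbb R^D$. We do not assume that it comes from model (1). We first ignore the density on $\mathcal X$, so content and style may be dependent. Proposition 7 restores the Gaussian prior.

### 3.1. Definition of Identifiability

A learner may divide one class among several mechanisms, as Wang et al. allow in their experiments. We therefore let a model cover only part of a class.

**Definition 2** *An $\mathcal L$-explanation on a nonempty open set $U\subset\mathcal X$ consists of a smooth chart $(z,t):U\to\mathbb R^k\times\mathbb R^m$, a smooth map $G$ and a mechanism $M\in\mathcal L$ such that*

$$x=M\big(G(z(x)),t(x)\big)\qquad\text{for all }x\in U.$$

*Its content dimension is $k$, and its style space is the field of tangent subspaces $E=\ker\mathrm dz$.*

Either $k$ or $m$ may be zero. Two explanations have the same style space exactly when their charts are locally related by a diffeomorphism of the form $\hat z=f(z)$, $\hat t=\psi(z,t)$. This is coarse-grained equivalence within a class.

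**Definition 3** *An $\mathcal L$-explanation on $U$ is identifiable if every $\mathcal L$-explanation on an open subset of $U$ with the same content dimension has the same style space. It is minimal if no $\mathcal L$-explanation on an open subset of $U$ has smaller content dimension.*

### 3.2. Identifiability of Minimal Models

Everything rests on the following join theorem. The *style fields* of an explanation are its coordinate vector fields $\partial/\partial t_b$.

**Theorem 4** *Let $\mathcal L$ be complete. Consider finitely many $\mathcal L$-explanations on the same set $U$, with codes of dimension at most $d$. Let $E$ be the pointwise span of their style fields and all iterated Lie brackets of these fields. Then each point of a dense open subset of $U$ has a neighborhood carrying an $\mathcal L$-explanation with style space $E$. If $E$ has rank $m$ there, the code has dimension at most*

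$$D\binom{md+m}{m}. \tag{2}$$

One cannot prove this by simply applying the mechanisms in turn. As we move along a style field of one explanation, the code of another changes according to an unknown smooth function. Each change of mechanism thus appears to require new information about the class.

The proof, in Appendix A.1, shows that the total information is finite. We linearize all analytic relations among the codes and their derivatives. In the linearized system, following one style field costs at most $d$ derivatives, and a chain of $m$ style fields reaches every direction of $E$. So the derivatives of order at most $md$ along $E$ obey a closed system of differential equations. Its solution map is the new mechanism.

We can now state the ***main identifiability result***.

**Theorem 5** *Let $\mathcal X$ be any class and $\mathcal L$ any complete library. Each point of a dense open subset of $\mathcal X$ has a neighborhood carrying a minimal explanation, and any two minimal explanations have the same style space where they overlap.*

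*For an $\mathcal L$-explanation on $U$ with at least one style variable, the following are equivalent:*

*(a) it is minimal;*

*(b) its style space contains the style space of every $\mathcal L$-explanation on an open subset of $U$;*

*(c) it is identifiable.*

The proof is in Appendix A.2. Condition (b) also covers a learner that uses too few style variables. It may miss some transformations, but those that it finds preserve the minimal content.

For a single class, the answer depends on the library. That dependence disappears when classes are drawn from a population.

**Theorem 6** *Let $\mathcal X$ be the image of a random smooth embedding $\mathbb R^n\to\mathbb R^D$ with an arbitrary Borel law. There is a complete library $\mathcal L^*$ such that, for every library $\mathcal L$, almost surely every minimal $\mathcal L^*$-explanation remains minimal over $\overline{\mathcal L\cup\mathcal L^*}$.*

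*Consequently the minimal $\mathcal L^*$-explanations define a style space $E^*$ on a dense open subset of $\mathcal X$, and for every library $\mathcal L$, almost surely $E^*$ contains the style space of every $\mathcal L$-explanation.*

The proof is in Appendix A.3. Two choices of $\mathcal L^*$ give style spaces that contain each other, so $E^*$ is determined by the population of submanifolds. It defines the canonical content. Its rank may vary between classes, which allows for mechanisms shared by only some of them.

In particular, train an analytic mechanism by any method on independently drawn classes, and apply it to a new class. Conditionally on the training data, it is a fixed library. Wherever it explains the new class, its transformations almost surely preserve the canonical content.

Next suppose that the class carries a smooth positive density. Call an explanation *Gaussian* if the density in its chart has the form $q(z)e^{-|t|^2/2}$, as it does in model (1).

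**Proposition 7** *Theorems 4, 5 and 6 hold with Gaussian explanations in place of explanations, apart from the numerical bound (2). In Theorem 6 the density may be random as well.*

The proof is in Appendix A.4. This version is informative even when $n=D$, where the support reveals nothing locally.

### 3.3. Recovering the True Mechanisms

Return to model (1), with a fixed transforming mechanism $M$ and random smooth generating mechanisms. Call $G_i$ *irreducible* if, for every complete library containing $M$, the true explanation of class $i$ is almost surely minimal. By Theorem 5, this is necessary and sufficient for almost sure identifiability over every such library. For competitors that model whole classes, the conclusion is global.

**Corollary 8** *Suppose that every $G_i$ is irreducible, and fix any library. Almost surely the following holds. Let $\hat g$ be any generator of the form (1) that is a diffeomorphism onto the data space, with smooth generating mechanisms, a transforming mechanism from the library, and $\hat m\ge m$ style variables. Then $\hat m=m$ and*

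$$\hat g^{-1}\circ g\,(i,z,t)=\big(\sigma(i),\,f_i(z),\,\psi_i(z,t)\big)$$

*everywhere, where $\sigma$ is a permutation and each $f_i$ is a diffeomorphism.*

These are the three ambiguities of Wang et al. Any predictor built on the learned class and content is exactly invariant to changes of style.

For scalar content, as in their MNIST and Sprites experiments, irreducibility has a simple meaning. For each fixed finite-dimensional analytic family of $n$-dimensional submanifolds, almost surely no open piece of the class lies in a member of the family.

In general, irreducibility can be checked by counting degrees of freedom. One scalar random function, of arbitrarily small amplitude, is enough. Below, the $r$-jet of a function is the list of its derivatives of order at most $r$.

**Proposition 9** *Let $G(z)=G_0(z)+\xi(z)v$ on $\mathbb R^k$, $k\ge1$, where the smooth map $G_0$ and the vector $v\in\mathbb R^d$ are fixed and $\xi$ is a random smooth function. Put $n=k+m$. Assume that almost surely $(z,t)\mapsto M(G(z),t)$ is an embedding and the set where $(\partial_sM)v$ is not tangent to its image is dense.*

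*(a) If the $r$-jet of $\xi$ at $z$ has a Lebesgue density for all $z$ and $r$, then $G$ is irreducible.*

*(b) Let $d'\ge d$ and $B=D\binom{nd'+n}{n}$. Suppose only that these densities exist for $r=k(B+n)$. Then for every library, almost surely every explanation with code dimension at most $d'$ has style space contained in $\ker\mathrm dz$.*

Part (b) covers random polynomials. It shows that the theory also applies to finite-dimensional populations when the learner's code is limited.

Wang et al. leave sequential compositions for future work. Consider a chain

$$x=M_L(\cdots M_2(M_1(z_1),z_2)\cdots,z_L)$$

that is an embedding of $\mathbb R^L$, with independent standard Gaussian inputs. Cutting it after stage $l$ gives an explanation with content $(z_1,\dots,z_l)$.

**Corollary 10** *Let two such chains have the same image and the same distribution. Suppose that for each $l<L$ there is a complete library, containing the stages after $l$ of both chains, over which the first chain's cut after stage $l$ is minimal. Then $\hat z_l=\pm z_l$ for every $l$, with constant signs.*

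The hypothesis holds almost surely if, conditionally on the later stages of both chains, the first $l$ true stages form an irreducible generating mechanism. Both the variables and their order are then recovered. Appendix A.5 proves the results of this subsection.

### 3.4. Comparison to Other Identifiability Results

**Mixture Priors** Kivva et al. (2022) identify Gaussian mixture models with piecewise affine decoders. Xu et al. (2026) allow degenerate components, and Wu (2026) allows discontinuous and non-injective decoders. Manring and Huang (2026) treat analytic decoders when the source densities have kinks. These works reach finer conclusions for their model classes. We allow arbitrary smooth generating mechanisms and need no special feature of the prior.

**Content and Style** Block identifiability is known from paired views (von Kügelgen et al., 2021) and from labeled domains whose distributions vary enough (Kong et al., 2022; Shrestha and Fu, 2025; Timilsina et al., 2026). The idea of keeping the domain-specific block small appears in Kong et al. and in Shrestha and Fu, together with a variability assumption. For reusable mechanisms, Theorem 5 shows that minimality alone is sufficient, and also necessary.

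**Structured Decoders** Lachapelle et al. (2023) and Matthes et al. (2026) identify blocks from additivity, Jacobian sparsity or vanishing cross-derivatives. The latter also use a notion of irreducible factors. We place no such conditions on how content and style interact. All the results above assume that the data were generated by a model of the stated kind, whereas Theorems 5 and 6 apply to every class and every population.

## 4. Sharpness of the Results

For fixed $D$ and $m$, the bound (2) has order $d^m$. This exponent cannot be lowered.

**Proposition 11** *Let $d\ge m\ge1$. There is a random $m$-dimensional class in $\mathbb R^{m+1}$ with $m$ explanations, by fixed polynomial mechanisms with code dimension $d$, whose style spaces together span the tangent space. For every library, almost surely every explanation with content dimension zero has code dimension at least $(d-m+1)^m-m$.*

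Classes and generating mechanisms only need to be smooth, but the transforming mechanisms need more.

**Proposition 12** *There are a random smooth function $u$ on $\mathbb R^2$, random smooth functions $\alpha,\beta$ on $\mathbb R$, and fixed smooth functions $\mu,\nu$ on $\mathbb R^3$ such that*

$$u(x_1,x_2)=\mu(\alpha(x_2),x_1,x_2)=\nu(\beta(x_1),x_1,x_2).$$

*Moreover, for every countable set of smooth mechanisms, almost surely no open piece of the graph of $u$ has an explanation with content dimension zero.*

With smooth mechanisms, both $x_1$ and $x_2$ are therefore minimal contents of this graph, and Theorems 4–6 all fail. Both propositions are proved in Appendix A.6.

## 5. Related Work

**Separate and Joint Finiteness** Theorem 4 belongs with the classical facts that a doubly ruled surface is a quadric or a plane, and that a separately polynomial real function is polynomial (see Palais, 1978). Guth and Zahl (2018) treat algebraic surfaces doubly ruled by curves of bounded degree. The closest analytic result we know is by Antonelli and Le Donne (2020). They prove finite-dimensionality for functions on a Lie group that are polynomial of bounded degree along bracket-generating invariant vector fields. Their equations are linear and their vector fields are fixed. Here the equations are nonlinear, and the vector fields vary with the class and are only smooth. The space $E^*$ is an analogue of the maximal rationally connected fibration (Campana, 1992; Kollár et al., 1992).

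**Sources of the Techniques** Detecting analytic dependence through differentials follows Wilkie (2008). Controlling orders of derivatives along chains is an idea found in Nadel (1991), in the Segre-set method (Baouendi et al., 1999), and in Antonelli and Le Donne. Our chain is chosen by a formal version of Krener's (1974) argument. The finiteness in the linear step is closely related to the integrability of characteristic varieties (Gabber, 1981); we give a direct proof with a bound. Proposition 9 uses the standard count of Taylor coefficients, which goes back to Hilbert's thirteenth problem.

## 6. Conclusion and Future Work

For reusable analytic mechanisms, coarse-grained identifiability is equivalent to minimality of the content dimension. Every population of smooth classes therefore has a canonical content, and it is the true content exactly when the generating mechanisms are irreducible.

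The results concern exact fits to noiseless data. Minimal explanations are constructed locally, on a dense open set, and necessity refers to the local competitors of Definition 3. We do not give a training algorithm or a finite-sample bound. A version of Theorem 4 that is stable under approximate fits would be the natural step toward both.

## Appendix A. Proofs

### A.1. Proof of Theorem 4

Each given explanation has a *lift* $w=(G(z),t)$, a smooth map on $U$ with $x=M(w)$. If $Y=\partial/\partial t_b$ is one of its style fields, then

$$Yw\ \text{ is constant with entries in }\{0,1\},\qquad Yx=(\partial_{t_b}M)(w). \tag{3}$$

It suffices to find the required explanation somewhere inside an arbitrary nonempty open subset of $U$. Shrink that subset so that $E$ has constant rank $m$. If $m=0$, use the identity mechanism with code $x$.

Otherwise $E$ is an involutive distribution of positive rank. After shrinking again and reordering the ambient coordinates, the functions $y=(x_1,\dots,x_m)$ have independent differentials on $E$. The Frobenius theorem gives a chart $(z^*,y)$ with $E=\ker\mathrm dz^*$. Write $\partial_i=\partial/\partial y_i$ in this chart.

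**Step 1: a field of germs.** Consider all functions $\rho(a_1,\dots,a_r)$, where $\rho\in\mathcal F$ and each $a_j$ is a derivative $\partial^\alpha$, $|\alpha|\ge0$, of a component of a lift. There are countably many, and each is smooth on an open set. The boundary of each zero set, taken in that open set, is nowhere dense. By Baire's theorem there is a point $x^0$ outside all these boundaries. Any of our functions that vanishes at $x^0$ then vanishes near $x^0$.

Let $\mathbb K$ be the set of germs at $x^0$ of those functions that are defined at $x^0$. It is closed under the $\partial_i$ and under composition with members of $\mathcal F$. A nonzero germ is nonzero at $x^0$, so its reciprocal belongs to $\mathbb K$. Thus $\mathbb K$ is a field, and evaluation at $x^0$ embeds it in $\mathbb R$.

The field contains $x_1,\dots,x_D$. By (3), each style field has the form $Y=\sum_ic_i\partial_i$ with $c_i=Yy_i\in\mathbb K$.

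**Step 2: linearization.** Take the $\mathbb K$-vector space with one basis symbol $\delta f$ for each $f\in\mathbb K$. Let $\Omega$ be its quotient by the relations

$$\delta y_i=0,\qquad \delta\big(\rho(a)\big)=\sum_j\rho_j(a)\,\delta a_j. \tag{4}$$

Here $a$ is any tuple in $\mathbb K$, $\rho\in\mathcal F$ is defined at $a(x^0)$, and $\rho_j$ is its $j$-th partial derivative. Define

$$\partial_i(f\,\delta a)=(\partial_if)\,\delta a+f\,\delta(\partial_ia).$$

These operators commute and satisfy the Leibniz rule. They send $\delta y_j$ to $\delta0$ or $\delta1$, both of which vanish by (4). They send the chain-rule relation for $\rho$ at $a$ to the chain-rule relation for $(a,a')\mapsto\sum_j\rho_j(a)a'_j$ at $(a,\partial_ia)$. So they act on $\Omega$, which becomes a left module over the ring of differential operators $\mathcal D=\mathbb K[\partial_1,\dots,\partial_m]$.

The next lemma is the only place where analyticity is needed.

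**Lemma 13** *Let $a$ be a tuple in $\mathbb K$ that includes $y_1,\dots,y_m$. If $\delta f$ lies in the span of the $\delta a_j$ in $\Omega$, then $f=\Phi(a)$ for some $\Phi\in\mathcal F$.*

**Proof** Since $a$ includes $y$, some element $\delta f-\sum_j\lambda_j\delta a_j$ of the free vector space is a $\mathbb K$-combination of finitely many chain-rule relations. Let $S\subset\mathbb K$ be a finite set containing $f$, the $a_j$, and all arguments and values in those relations.

Choose $b\in\mathbb K^q$, with $q\ge1$ as small as possible, such that each $e\in S$ equals $\theta_e(b)$ for some $\theta_e\in\mathcal F$. Put $b^0=b(x^0)$. We claim that

$$\rho\in\mathcal F,\quad\rho(b^0)=0\quad\Longrightarrow\quad\rho=0\text{ near }b^0\text{ in }\mathbb R^q. \tag{5}$$

Suppose not. An analytic function that is not locally zero vanishes to finite order. After replacing $\rho$ by a derivative and reordering coordinates, we may assume $\rho(b^0)=0$ and $\rho_q(b^0)\ne0$. Step 1 gives $\rho(b)=0$ as a germ. Inverting the map $u\mapsto(u_1,\dots,u_{q-1},\rho(u))$ then expresses $b_q$ as an $\mathcal F$-function of $b_1,\dots,b_{q-1}$. For $q>1$ this contradicts minimality. For $q=1$ it makes $b$ constant, which is impossible because $y_1\in S$. This proves (5).

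By (5), each identity $e_0=\rho(e_1,\dots,e_r)$ behind our finitely many relations gives an identity $\theta_{e_0}=\rho(\theta_{e_1},\dots,\theta_{e_r})$ near $b^0$. Hence the linear map $\delta e\mapsto(\nabla\theta_e)(b)\in\mathbb K^q$, defined for $e\in S$, annihilates those relations. It follows that $\nabla\theta_f(b^0)$ lies in the span of the $\nabla\theta_{a_j}(b^0)$.

Choose a subtuple $a'$ of $a$ whose gradients at $b^0$ form a basis of this span. The minors of size $|a'|+1$ of the Jacobian of $(\theta_{a'},\theta_f)$ vanish at $b^0$, and so they vanish nearby by (5). Complete $\theta_{a'}$ to a local diffeomorphism $\Theta$ by appending coordinates of $\mathbb R^q$. On a small box, $\theta_f\circ\Theta^{-1}$ does not depend on the appended coordinates. Fixing them at rational values gives $\Phi\in\mathcal F$ with $f=\Phi(a')$. ■

**Step 3: a chain of style fields.**

**Lemma 14** *There are style fields $Y_1,\dots,Y_m$, with repetition allowed, such that the products $Y_1^{j_1}\cdots Y_m^{j_m}$, $j_1,\dots,j_m\ge0$, span $\mathcal D$ as a left $\mathbb K$-vector space.*

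**Proof** Work on the leaf of $E$ through $x^0$, in the coordinates $y$, and replace all functions by their Taylor series. For style fields $Y_1,\dots,Y_j$, put

$$\Gamma_j(\tau_1,\dots,\tau_j)=e^{\tau_jY_j}\circ\cdots\circ e^{\tau_1Y_1}(x^0).$$

We choose the fields inductively so that the Jacobian $\Gamma_j'$ has rank $j$ over the fraction field of $\mathbb R[[\tau_1,\dots,\tau_j]]$.

Suppose this holds for some $0\le j<m$. The formal vector fields $Y$ for which $Y\circ\Gamma_j$ lies in the column span of $\Gamma_j'$ are closed under brackets. Indeed, $Y\circ\Gamma_j=\Gamma_j'\zeta$ and $\tilde Y\circ\Gamma_j=\Gamma_j'\tilde\zeta$ imply $[Y,\tilde Y]\circ\Gamma_j=\Gamma_j'[\zeta,\tilde\zeta]$. The style fields and their brackets span $m>j$ dimensions at $x^0$. So there is a style field $Y_{j+1}$ with $Y_{j+1}\circ\Gamma_j$ outside the column span. At $\tau_{j+1}=0$ we have $\Gamma_{j+1}'=(\Gamma_j',\,Y_{j+1}\circ\Gamma_j)$, which has rank $j+1$. Thus $\Gamma=\Gamma_m$ has $\det\Gamma'\neq0$ as a formal series.

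It follows that no nonzero formal series $\varphi$ satisfies $\varphi\circ\Gamma=0$. Otherwise take one of least order. Its constant term is zero. Differentiating gives $(\nabla\varphi\circ\Gamma)\Gamma'=0$, so $\partial_i\varphi\circ\Gamma=0$ for every $i$. One of the $\partial_i\varphi$ is nonzero and has smaller order, a contradiction.

Now suppose that the products do not span $\mathcal D$. Take a nonzero $\mathbb K$-linear map $\lambda:\mathcal D\to\mathbb K$ that annihilates them. Let $\varphi$ be the formal series with $\partial^\alpha\varphi(x^0)=\lambda(\partial^\alpha)(x^0)$ for all $\alpha$. It is nonzero because evaluation at $x^0$ is injective. By linearity, $(P\varphi)(x^0)=\lambda(P)(x^0)$ for all $P\in\mathcal D$.

The derivatives of $\varphi\circ\Gamma$ at $0$ are the numbers $(Y_1^{j_1}\cdots Y_m^{j_m}\varphi)(x^0)$, which all vanish. Hence $\varphi\circ\Gamma=0$, a contradiction. ■

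**Step 4: bounding the order.** Let $V_0\subset\Omega$ be the span of $\delta x_1,\dots,\delta x_D$, and let $\mathcal D_r$ be the operators of order at most $r$. Put

$$\Omega_r=\mathcal D_rV_0=\operatorname{span}_{\mathbb K}\{\delta(\partial^\alpha x_p):|\alpha|\le r,\ 1\le p\le D\}.$$

We claim that for every style field $Y$,

$$Y^j\,\Omega_r\subset\Omega_{r+d}\qquad\text{for all }j,r\ge0. \tag{6}$$

Let $w=(s,t)$ be the lift to which $Y=\sum_ic_i\partial_i$ belongs, and let $V$ be the span of the $\delta w_l$. Since $x=M(w)$, we have $V_0\subset V$.

Next, $\dim V\le d$. To see this, expand the relations $\delta y_i=0$ using $y_i=M_i(w)$. The matrix $(\partial_{t_b}M_i(w))_{i\le m,\,b}$ has full column rank, because $\mathrm dy$ is injective on $E$. So the relations express each $\delta t_b$ through the components of $\delta s$.

Finally, $V$ is stable under $Y$. The product rule, a case of (4), gives

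$$Y(\delta w_l)=\sum_ic_i\,\delta(\partial_iw_l)=\delta(Yw_l)-\sum_i(\partial_iw_l)\,\delta c_i.$$

By (3), $\delta(Yw_l)=0$ and each $c_i$ is an $\mathcal F$-function of $w$. The right side therefore lies in $V$.

The spaces $\operatorname{span}_{\mathbb K}(V_0,YV_0,\dots,Y^jV_0)$ increase inside $V$, and they stay constant once two consecutive ones agree. They thus reach a $Y$-stable space $V'$ with $V_0\subset V'\subset\Omega_d$. For $P\in\mathcal D_r$ we have $YP=PY+[Y,P]$ with $[Y,P]\in\mathcal D_r$, so $\mathcal D_rV'$ is also $Y$-stable. Since $\Omega_r\subset\mathcal D_rV'\subset\Omega_{r+d}$, claim (6) follows.

Applying (6) $m$ times and using Lemma 14 gives

$$\mathcal DV_0=\Omega_{md}. \tag{7}$$

**Step 5: the new mechanism.** Let $J$ be the tuple of all $\partial^\alpha x_p$ with $|\alpha|\le md$. It has $D\binom{md+m}{m}$ entries and includes $x$, hence $y$. By (7) and Lemma 13, there are vector fields $\Phi_i$ with components in $\mathcal F$ such that

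$$\partial_iJ=\Phi_i(J),\qquad i=1,\dots,m.$$

These are identities of germs on $\mathcal X$. They hold on a full neighborhood of $x^0$, including the nearby leaves. With $y^0=y(x^0)$, uniqueness for ordinary differential equations gives

$$J(z^*,y^0+t)=e^{t_m\Phi_m}\circ\cdots\circ e^{t_1\Phi_1}\big(J(z^*,y^0)\big)$$

on a small box.

Let $M^*(s,t)$ consist of the $x$-components of $e^{t_m\Phi_m}\circ\cdots\circ e^{t_1\Phi_1}(s)$, and put $G^*(z^*)=J(z^*,y^0)$. Then $M^*\in\mathcal L$ by completeness, and $x=M^*(G^*(z^*),y-y^0)$. This is an explanation with style space $E$ and code dimension (2). ■

### A.2. Proof of Theorem 5

(a) ⇒ (b). Suppose another explanation has a style direction outside the given style space at some point. On a neighborhood of that point, the sum of the two style spaces has larger dimension than the given one. Theorem 4 produces an explanation with smaller content dimension on an open subset, contradicting (a). This implication also holds when there are no style variables.

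(b) ⇒ (c). A subspace that contains another of the same dimension equals it.

(c) ⇒ (a). Let the given explanation have $m\ge1$ style variables, and suppose another has $\hat m>m$. Keep any $m$ of the latter's style variables, and append the rest to its content and its code. The result is an $\mathcal L$-explanation with the given content dimension. There are at least two such choices, and they have different style spaces. So (c) fails.

For existence, note that the identity mechanism explains every chart of $\mathcal X$. In any nonempty open set, choose an explanation of least content dimension among those defined on its open subsets. It is minimal. Hence the domains of minimal explanations cover a dense open set. They agree on overlaps by (b). ■

### A.3. Proof of Theorem 6

Let $g$ be the random embedding. For a rational open ball $O\subset\mathbb R^n$ and an integer $j$, let $A_{\mathcal L}(O,j)$ be the event that some nonempty open subset of $g(O)$ has an $\mathcal L$-explanation with at least $j$ style variables.

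We first check measurability. The event occurs exactly when there are a mechanism $M\in\mathcal L$ with at least $j$ style variables, a rational box $Z\times T$, and smooth maps $G$ and $\phi:Z\times T\to O$ such that $\phi$ has invertible differential at the center and $g(\phi(z,t))=M(G(z),t)$. For fixed $M,Z,T$, these are Borel conditions on $(g,\phi,G)$ in a Polish space of smooth maps. Projections of Borel sets are measurable for the completion of every Borel probability measure (Kechris, 1995). The event is a countable union of such projections.

For each pair $(O,j)$, choose a sequence of libraries along which $\Pr A_{\mathcal L}(O,j)$ tends to its supremum over all libraries. Let $\mathcal L^*$ be the completion of the union of these countably many libraries. The events increase with the library, so $\mathcal L^*$ attains every supremum.

Given $\mathcal L$, put $\mathcal L'=\overline{\mathcal L\cup\mathcal L^*}$. Then $A_{\mathcal L^*}(O,j)\subset A_{\mathcal L'}(O,j)$, and the two events have equal probability. Outside one null set they coincide for all $(O,j)$.

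Fix an outcome outside this null set and a minimal $\mathcal L^*$-explanation on $U$ with $m$ style variables. Suppose an $\mathcal L'$-explanation on an open set $U'\subset U$ has more. Choose $O$ with $g(O)\subset U'$. Then $A_{\mathcal L'}(O,m+1)$ occurs, so $A_{\mathcal L^*}(O,m+1)$ occurs, contradicting minimality. The remaining assertions follow from Theorem 5 applied to $\mathcal L^*$ and $\mathcal L'$. ■

### A.4. Proof of Proposition 7

Let $p$ be the density with respect to surface measure. Identify $\mathcal X$ with the graph $\tilde{\mathcal X}=\{(x,p(x))\}\subset\mathbb R^{D+1}$. We show that, over a complete library, Gaussian explanations of $\mathcal X$ and explanations of $\tilde{\mathcal X}$ have the same style spaces locally. The proposition then follows by applying the three theorems to $\tilde{\mathcal X}$.

Write $\gamma(t)=e^{-|t|^2/2}$. The exponential, and locally the square root, belong to $\mathcal F$. In the chart of an explanation, surface measure has density

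$$\Lambda=\sqrt{\det(A^\top A)},\qquad A=\big(\partial_sM\cdot\nabla G,\ \partial_tM\big).$$

Locally this is an $\mathcal F$-function of $(G,\nabla G,t)$.

For a Gaussian explanation, $p=q(z)\gamma(t)/\Lambda$. So the code $(G,\nabla G,q)$ explains $\tilde{\mathcal X}$ in the same chart.

Conversely, take an explanation of $\tilde{\mathcal X}$. Dropping its last output explains $\mathcal X$. The density $p\Lambda$ in its chart is a positive function $\kappa(s,t)$, with $\kappa\in\mathcal F$ and $s=(G,\nabla G)(z)$. If there are no style variables, the explanation is already Gaussian. Otherwise solve

$$\partial_{t_1}\psi=\frac{\kappa(s,t)}{\gamma(\psi,t_2,\dots,t_m)},\qquad\psi|_{t_1=c}=0,$$

with $c$ rational and close to the value of $t_1$ at the given point. The solution belongs to $\mathcal F$. So do the components of the local inverse of $(s,t)\mapsto(s,t')$, where $t'=(\psi,t_2,\dots,t_m)$. The chart $(z,t')$ therefore carries an explanation with the same style space. Its density is $\kappa/\partial_{t_1}\psi=\gamma(t')$. ■

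### A.5. Proofs of Corollary 8, Proposition 9 and Corollary 10

**Proof of Corollary 8** The diffeomorphism $\hat g^{-1}\circ g$ matches connected components, which gives $\sigma$. Adjoin $M$ to the library and complete it. Almost surely every true explanation is minimal over this library, so Theorem 5(b) gives $\ker\mathrm d\hat z\subset\ker\mathrm dz$ everywhere. Since $\hat m\ge m$, the two spaces are equal. The fibers of $z$ and of $\hat z$ are copies of $\mathbb R^m$ and hence connected. So each of $z,\hat z$ is a smooth function of the other. ■

**Proof of Proposition 9** Fix a rational point $(z,t)$ and a choice of $n$ ambient coordinates, and split $g=M(G(z),t)$ accordingly as $(g_1,g_2)$. Where these coordinates form a chart, the class is a graph, so $g_2=u\circ g_1$. Let $H$ send the $r$-jet of $\xi$ at $z$, with $r\ge1$, to the point $g_1(z,t)$ together with the $r$-jet of $u$ there. The map $H$ is smooth on the open set of jets for which $M$ is defined, the coordinates form a chart, and $N=(\partial_sM)v$ is not tangent.

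On that set $H$ is an immersion. Vary $\xi$ in the direction of a polynomial $\eta$ that vanishes to order exactly $j\le r$ at $z$. Then $\dot g=\eta N$. If $j=0$, the point $g(z,t)$ moves. If $j\ge1$, it is fixed, and

$$\dot u\circ g_1=\eta\,\big(N_2-(\nabla u\circ g_1)N_1\big).$$

The second factor is nonzero at $(z,t)$, so $\dot u$ has a nonzero $r$-jet.

Now fix a mechanism with code dimension $b$. If it explains the class near $g(z,t)$ with content dimension less than $k$, the value of $H$ is a smooth function of $\hat t$ and the $r$-jet of $\hat G$. It therefore lies in a fixed set of Hausdorff dimension at most $b\binom{r+k-1}{k-1}+n$. Taking a preimage under an immersion does not increase Hausdorff dimension. For $r=k(b+n)$, the space of $r$-jets of $\xi$ has dimension

$$\binom{r+k}{k}=(b+n+1)\binom{r+k-1}{k-1}>b\binom{r+k-1}{k-1}+n.$$

So the preimage is Lebesgue null, and it has probability zero if the jet has a density.

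Every open piece of the class contains the image of a rational point at which $N$ is not tangent. A countable union over such points, coordinate choices and mechanisms proves (a).

For (b), suppose an explanation with code dimension at most $d'$ has a style direction outside $\ker\mathrm dz$. Theorem 4 then gives an $\overline{\mathcal L\cup\{M\}}$-explanation with content dimension less than $k$ and code dimension at most $B$. The same count with $b=B$ shows that this has probability zero. ■

**Proof of Corollary 10** Apply Theorem 5 at each cut, and use connectedness of the fibers as in Corollary 8. For every $l$, the vector $(\hat z_1,\dots,\hat z_l)$ is a diffeomorphic function of $(z_1,\dots,z_l)$. Conditioning on the first $l-1$ variables therefore means the same thing in both chains. Under this conditioning, $z_l\mapsto\hat z_l$ is almost surely a diffeomorphism of $\mathbb R$ that preserves the standard Gaussian, so it is $\pm$ the identity. Continuity extends this to every point and makes the sign constant. ■

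### A.6. Proofs of Propositions 11 and 12

**Proof of Proposition 11** Put $e=d-m+1$. Take the graph of a polynomial $u(x_1,\dots,x_m)$ of degree less than $e$ in each variable, with $e^m$ independent Gaussian coefficients. For each $j$, use $x_j$ as style and the other variables as content. The code consists of those $m-1$ variables and the $e$ coefficients of $u$ as a polynomial in $x_j$.

At a rational point, the jet of $u$ of order $me$ is an injective linear function of its coefficients. A fixed mechanism with code dimension $b$ and no content produces a set of such jets of Hausdorff dimension at most $b+m$. If $b+m<e^m$, that set has probability zero. A countable union finishes the proof. ■

**Proof of Proposition 12** We hide many random bits in $u$ so that, at each scale, a horizontal or vertical line meets at most one of them. The bits met by a line can then be stored in one real number.

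Let $Q_1,Q_2,\dots$ list the rational open squares, each infinitely often. Fix smooth functions $\chi,\kappa,\theta:\mathbb R\to[0,1]$ such that:

- $\chi$ is supported in $(0,1)$ and equals $1$ on $[1/3,2/3]$;
- $\kappa$ is supported in $(1/3,2/3)$ and has maximum $1$;
- $\theta$ is supported in $(1/2,3/2)$ and equals $1$ on $[1,5/4]$.

Write $\chi_I,\kappa_I$ for the rescalings from $[0,1]$ to an interval $I$. We build $u,\alpha,\beta,\mu,\nu$ as sums over stages.

Before stage $l$, the partial sum of $\alpha$ is one of finitely many functions, and likewise for $\beta$. By successive shrinking, choose a closed square $I\times J\subset Q_l$ such that any two possible partial sums of $\alpha$ either agree on $J$ or differ at every point of $J$. Require the same of $\beta$ on $I$. Let $\Delta_l>0$ be a lower bound for all the nonzero gaps.

Divide $I$ and $J$ into $N$ equal intervals $I_j$ and $J_j$. Put

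$$b_j(x)=\kappa_{I_j}(x_1)\kappa_{J_j}(x_2),\qquad\eta_l=e^{-N^{1/4}},\qquad\varepsilon_l=e^{-N^{1/2}}.$$

Draw new independent fair bits $\omega_1,\dots,\omega_N\in\{0,1\}$. To $u$, $\alpha$ and $\mu(a,x)$ add, respectively,

$$\varepsilon_l\sum_j\omega_jb_j,\qquad\eta_l\sum_j\omega_j\chi_{J_j},\qquad\varepsilon_l\sum_jb_j(x)\sum_{\alpha'}\theta\Big(\frac{a-\alpha'(x_2)}{\eta_l}\Big).$$

Here $\alpha'$ runs over the possible earlier partial sums, with one representative for each distinct restriction to $J$. Treat $\beta$ and $\nu$ symmetrically. The increments of $\mu$ and $\nu$ do not depend on the bits.

The $C^l$ norms of the increments are $O(\eta_lN^l)$ or $O(\varepsilon_lN^l\eta_l^{-l})$, which tend to zero as $N\to\infty$. Choose $N=N_l\ge l$ so large that these norms are below $2^{-l}$ and

$$\eta_l\le\tfrac15\min(\Delta_l,\eta_{l-1}),\qquad\varepsilon_l\le\tfrac15\varepsilon_{l-1},$$

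where $\eta_0=\varepsilon_0=1$. All five sums then converge to smooth functions. The stages after $l$ add between $0$ and $\eta_l/4$ to $\alpha$, and between $0$ and $\varepsilon_l/4$ to $u$.

On the support of $b_j$, the ratio $(\alpha-\alpha')/\eta_l$ lies in $[\omega_j,\omega_j+1/4]$ when $\alpha'$ represents the actual partial sum. For every other $\alpha'$, its absolute value exceeds $3/2$. At $a=\alpha(x_2)$, the inner sum therefore equals $\omega_j$. This proves $u=\mu(\alpha(x_2),x)$, and the identity for $\nu$ follows in the same way.

Suppose that a piece of the graph is explained, with no content, by one of countably many smooth mechanisms. By the inverse function theorem with parameters, $u=\tilde M(s,\cdot)$ on some rational square $Q$. Here $s$ lies in a compact rational box in some $\mathbb R^b$, and $\tilde M$ is one of countably many fixed functions, smooth near the product of that box with $\overline Q$. Each such family is covered by $O(\varepsilon_l^{-b})$ balls of radius $\varepsilon_l/4$ in the supremum norm on $Q$.

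Take $l$ with $Q_l=Q$ and condition on the earlier bits. Two outcomes with different bits at stage $l$ differ by at least $3\varepsilon_l/4$ somewhere on $Q$. Each ball therefore has probability at most $2^{-N_l}$, and the family has probability $O(e^{b\sqrt{N_l}}\,2^{-N_l})$. This tends to zero along the infinitely many such $l$. A countable union completes the proof. ■
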